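\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\bF}{\overline{F}}
\newcommand{\bG}{\overline{G}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lec}{\leq_{\mathrm{c}}}
\newcommand{\les}{\leq_{\ast}}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}

\title{The star transform order for $k$-out-of-$n$ systems whose dependent components have exponential minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider $n$ lifetimes such that the minimum of every subfamily is exponentially distributed. This allows arbitrary hazard rates, common shocks, and any extreme value survival copula. We prove that, for every $k$, the density of the $k$-th order statistic crosses at most twice the corresponding density for $n$ independent exponential lifetimes with any common rate, and that the independent homogeneous system is the smaller one in the star transform order. This ordering was known for independent components. It cannot be strengthened to the convex transform order: for exchangeable lifetimes in this class the two order statistics are not comparable in that order, apart from two degenerate cases. As an application, every coherent system with such components and at most $n$ minimal path sets lies, in the star transform order, between the maximum of $n$ independent identically distributed exponential variables and a single exponential variable.

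\medskip
\noindent\textbf{Keywords:} star transform order; convex transform order; order statistics; Marshall--Olkin distribution; coherent system.

\noindent\textbf{Mathematics Subject Classification:} 60E15, 60K10, 62G30, 62N05.
\end{abstract}

\section{Introduction}
A component with exponential lifetime does not age, but a redundant system made of such components does. The convex and star transform orders, for which we refer to van Zwet~\cite{VZ64}, Barlow and Proschan~\cite{BP81} or Shaked and Shanthikumar~\cite{SS07}, compare the speed of this ageing without reference to a time scale. In these terms, the closure theorem of Birnbaum et al.~\cite{BEM66} says that every coherent system with independent exponential components ages at least as fast, in the star transform order, as a single component. It is natural to ask for the opposite extreme: how fast can a system age, and which components make it age fastest?

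For independent components this question has a long history. Kochar and Xu~\cite{KX09} showed that a parallel system ages fastest, in the convex transform order, when the hazard rates are equal. For the other order statistics, Kochar and Xu~\cite{KX11} obtained the star transform order for two types of components, and Da et al.~\cite{DXB14} obtained the weaker Lorenz order for arbitrary rates. Yu~\cite{Yu16} then proved the star transform order for arbitrary rates, as conjectured by Xu and Balakrishnan~\cite{XB12}. In the other direction, Arab et al.~\cite{AHO19a,AHO19b} found that the convex transform order is very rigid: two different distributions with equivalent exponential tails are never comparable. Among the applications in \cite{AHO19b} are series connections of parallel systems, and a comparison between a parallel system with independent components and one with dependent components. The conclusions for these models are negative, and they leave open whether some ageing comparison survives when the components are dependent.

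The positive results we know of for dependent components concern Archimedean copulas. Li and Fang~\cite{LF15} and Panja et al.~\cite{PKP20} compare the variability or the skewness of sample extremes, under conditions on the generator and on the marginals, while Arab et al.~\cite{AHO26} treat general order statistics with respect to the usual stochastic order.

We will consider random vectors with exponential minima, in the sense of Esary and Marshall~\cite{EM74}, that is, those for which every series subsystem has exponential lifetime. This class contains the shock models of Marshall and Olkin~\cite{MO67} and all vectors with exponential marginals and an extreme value survival copula. Our main result, Theorem~\ref{thm:main}, states that within this class every order statistic is smallest in the star transform order when the components are independent and identically distributed. No condition is imposed on the rates or on the strength of the dependence. We prove, in fact, the stronger statement that the two densities cross at most twice, whatever the common rate of the independent sample. The criterion of \cite{AHO19b} then shows that the star transform order cannot be replaced by the convex one.

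Dependence of this kind is already present in systems with independent components, because the minimal paths of a coherent system share components. Our result therefore gives a sharp counterpart to the closure theorem: with exponential components, a system with $n$ minimal paths cannot age faster than $n$ identical independent components in parallel.

The proof in \cite{Yu16} removes the first failure and relies on crossing properties of sums of independent exponential variables. It makes essential use of the components failing one at a time, so we follow a different route. We first prove a lower bound for the growth of the distribution function of a dependent parallel system, by reading its failures backwards in time. We then show that the density of any order statistic is a mixture of exponentially damped distribution functions of this kind, with a bound on the total weight. Together, these facts prevent the ratio of the two densities from having a peak above the level $1$.

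Section~2 collects definitions and elementary facts. The growth inequality for parallel systems is proved in Section~3, and the main result in Section~4. Section~5 deals with the convex transform order. In Section~6 we apply the results to reliability bounds, coherent systems, spacings, and Weibull or Gamma distributed lifetimes.

\section{Preliminaries}
We write $F_U$ for the distribution function of a lifetime $U$, and $\bF_U=1-F_U$ for its tail. The words increasing and decreasing are used in the weak sense. Sign changes are counted as the argument goes from $0$ to $+\infty$, ignoring zeros.

\begin{definition}
Let $F_U$ and $F_W$ be continuous, strictly increasing on $[0,+\infty)$, and null at the origin. We say that $U$ is smaller than $W$ in the \emph{convex transform order}, $U\lec W$, if $F_W^{-1}(F_U(t))$ is convex, and in the \emph{star transform order}, $U\les W$, if $F_W^{-1}(F_U(t))/t$ is increasing.
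\end{definition}

The smaller variable is said to age faster. Both orders are insensitive to a rescaling of either variable, and the first implies the second. Note that $U\les W$ means that $F_U^{-1}(F_W(t))/t$ is decreasing. Comparing this ratio with a constant gives the usual characterization (see Section~4.B in \cite{SS07}).

\begin{lemma}
\label{lem:cross}
$U\les W$ if and only if, for every $a>0$, the function $F_W(t)-F_U(at)$ has at most one sign change, which can only be in the order ``$+,-$''.
\end{lemma}

We next describe the dependence to be considered.

\begin{definition}
\label{def:em}
Let $X=(X_1,\ldots,X_n)$ be a vector of lifetimes.
\begin{enumerate}
\item
$X$ has \emph{exponential minima} if, for every nonempty $S\subset\{1,\ldots,n\}$, the variable $\min_{i\in S}X_i$ is exponential. Its hazard rate is denoted by $\theta(S)\in(0,+\infty)$.
\item
$X$ is a \emph{Marshall--Olkin vector} if $X_i=\min_{j\in A_i}Z_j$, where $Z_j$, $j\in V$, are finitely many independent exponential variables, called shocks, and $A_1,\ldots,A_n$ are nonempty subsets of $V$, not necessarily distinct. We denote by $\lambda_j>0$ the hazard rate of $Z_j$, and put $\lambda(A)=\sum_{j\in A}\lambda_j$.
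\end{enumerate}
\end{definition}

\begin{example}
A Marshall--Olkin vector has exponential minima, with $\theta(S)=\lambda(\bigcup_{i\in S}A_i)$. Disjoint sets $A_i$ give independent components. A vector with exponential marginals whose survival copula is an extreme value copula, meaning that $C(u_1^t,\ldots,u_n^t)=C(u_1,\ldots,u_n)^t$ for $t>0$, also has exponential minima. This covers the Gumbel, Galambos and H\"usler--Reiss families.
\end{example}

The following reduction is due to Esary and Marshall~\cite{EM74}. We include its short proof.

\begin{lemma}
\label{lem:EM}
If $X$ has exponential minima, there is a Marshall--Olkin vector $X'$ with the same rates $\theta(S)$. For each $k$, the $k$-th order statistics of $X$ and $X'$ have the same distribution.
\end{lemma}
\begin{proof}
For nonempty $J\subset\{1,\ldots,n\}$, let $p_J(t)$ be the probability that $\{i:X_i\leq t\}=J$. By inclusion and exclusion, $p_J$ is a linear combination, with coefficients not depending on $X$, of the constant $1$ and the functions $e^{-\theta(S)t}$. Hence the rates $\theta(S)$ determine the distribution of each order statistic. As $p_J\geq0$ and $p_J(0)=0$, we have $\lambda_J:=p_J'(0)\geq0$. Differentiating $1-e^{-\theta(S)t}=\sum_{J\cap S\neq\emptyset}p_J(t)$ at the origin gives $\theta(S)=\sum_{J\cap S\neq\emptyset}\lambda_J$. It remains to take $V=\{J:\lambda_J>0\}$ and $A_i=\{J\in V:i\in J\}$.
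\end{proof}

When dealing with Marshall--Olkin vectors we discard the null event on which two shocks coincide. Order statistics are denoted by $X_{1:n}\leq\cdots\leq X_{n:n}$, and we always write
$$
m=n-k+1,
$$
so $X_{k:n}$ is the lifetime of the system that works while at least $m$ components work. The variables $Y_1,\ldots,Y_n$ are independent and exponential with a common hazard rate $\gamma>0$. The distribution function of $Y_{k:n}$ is denoted by $G_\gamma$, so $G_\gamma(t)=G_1(\gamma t)$, and its density is
\begin{equation}
\label{eq:g}
g_\gamma(t)=\binom{n}{m}\,m\gamma\, e^{-m\gamma t}\left(1-e^{-\gamma t}\right)^{k-1}.
\end{equation}
Finally, put $\psi(x)=\frac{x}{e^x-1}$ for $x>0$, $\psi(\infty)=0$, and, for a given $\gamma>0$,
$$
\kappa_t=\frac{\psi(\gamma)-\psi(\gamma t)}{-\gamma\psi'(\gamma)},\qquad 1<t\leq\infty.
$$

\begin{lemma}
\label{lem:kappa}
We have $0<\kappa_t<t-1$ for $1<t<\infty$, and $\kappa_\infty>1/\gamma$.
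\end{lemma}
\begin{proof}
Differentiation gives
$$
-x\psi'(x)=\psi(x)\bigl(x+\psi(x)-1\bigr),\qquad
\psi''(x)=\frac{e^x}{(e^x-1)^3}\sum_{j\geq3}\frac{(j-2)x^j}{j!}.
$$
As $x+\psi(x)=x/(1-e^{-x})>1$, the function $\psi$ is strictly decreasing and strictly convex, which proves the first claim. Moreover, $1/\kappa_\infty=\gamma+\psi(\gamma)-1<\gamma$.
\end{proof}

\section{Parallel systems with dependent components}
\label{sec:parallel}
Let $(X_1,\ldots,X_r)$ be a Marshall--Olkin vector, $W=\max_iX_i$, and $H$ the distribution function of $W$. This function is smooth and positive on $(0,+\infty)$. The goal of this section is a lower bound for $H(t)/H(1)$, $t>1$, in terms of $r$ and $H'(1)/H(1)$ only.

We begin by reading the failures backwards in time. Set $S_1=\{1,\ldots,r\}$. While $S_l\neq\emptyset$, let $\tau_l=\max_{i\in S_l}X_i$, let $i_l$ be the smallest index in $S_l$ attaining this maximum, let $j_l\in A_{i_l}$ be the shock with $Z_{j_l}=\tau_l$, and define
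$$
S_{l+1}=S_l\setminus\{i\geq i_l:\ j_l\in A_i\}.
$$
The procedure stops after $N\leq r$ steps, and $i_1,\ldots,i_N$ are distinct. Every index attaining the maximum at a given step is removed at that step, so $W=\tau_1>\cdots>\tau_N$. We call $\pi=((i_1,j_1),\ldots,(i_N,j_N))$ the \emph{history} of the outcome. Using the order of the indices to obtain disjoint events is the familiar device behind sums of disjoint products in network reliability (see Abraham~\cite{Ab79}).

\begin{lemma}
\label{lem:history}
Let $\pi$ be the history of some outcome. There are constants $0<a_l\leq\lambda(A_{i_l})$ such that, restricted to the event that the history is $\pi$, the vector $(\tau_1,\ldots,\tau_N)$ has the density
$$
p_\pi(s_1,\ldots,s_N)=\prod_{l=1}^N\lambda_{j_l}e^{-a_ls_l},\qquad s_1>\cdots>s_N>0.
$$
\end{lemma}
\begin{proof}
The sets $S_l$ are determined by $\pi$. We claim that the history is $\pi$ if and only if
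\begin{equation}
\label{eq:event}
Z_{j_1}>\cdots>Z_{j_N}\qquad\mbox{and}\qquad X_{i_l}=Z_{j_l},\quad l=1,\ldots,N.
\end{equation}
Necessity is clear. Assume (\ref{eq:event}). Each $i\in S_l$ belongs to $S_{l'}\setminus S_{l'+1}$ for some $l'\geq l$, hence $j_{l'}\in A_i$ and $X_i\leq Z_{j_{l'}}\leq Z_{j_l}$. The equality $X_i=Z_{j_l}$ forces $l'=l$, and then $i\geq i_l$. Thus the procedure selects $(i_l,j_l)$ from $S_l$, and the claim follows by induction on $l$.

The sets $B_l=A_{i_l}\setminus\bigcup_{l'<l}A_{i_{l'}}$ are disjoint, and $j_l\in B_l$ because (\ref{eq:event}) holds for some outcome. Given the ordering of the $Z_{j_l}$, the equalities in (\ref{eq:event}) are equivalent to $Z_{j_l}=\min_{j\in B_l}Z_j$ for every $l$. The result follows from the independence of the shocks, with $a_l=\lambda(B_l)$.
\end{proof}

From now on $N$ and the $a_l$ are regarded as random variables, being functions of the history, and $\E^*$ denotes expectation conditional on $W\leq1$. The supports of the densities $p_\pi$ are defined by the order of the coordinates only, which leads to the first two statements below.

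\begin{lemma}
\label{lem:identities}
\begin{enumerate}
\item
If $v$ is continuously differentiable on $[0,1]$ and $v(0)=0$, then
$$
v(1)\frac{H'(1)}{H(1)}=\E^*\sum_{l=1}^N\bigl(v'(\tau_l)-a_lv(\tau_l)\bigr).
$$
\item
If $\varphi$ is a continuously differentiable bijection from $[0,1]$ onto $[0,t]$ with $\varphi'>0$, then
$$
\log\frac{H(t)}{H(1)}\geq\E^*\sum_{l=1}^N\bigl(\log\varphi'(\tau_l)-a_l(\varphi(\tau_l)-\tau_l)\bigr).
$$
\item
If $h$ is increasing on $[0,1]$, then $\E^*h(X_i)\leq\E\bigl(h(X_i)\mid X_i\leq1\bigr)$ for each $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
\begin{enumerate}
\item
Apply the divergence theorem on the simplex $1>s_1>\cdots>s_N>0$ to the field $p_\pi(s)\,(v(s_1),\ldots,v(s_N))$, whose divergence is $p_\pi(s)\sum_l(v'(s_l)-a_lv(s_l))$. The field is tangent to the faces $s_l=s_{l+1}$ and $s_N=0$. As $W=\tau_1$, the fluxes through the face $s_1=1$ add up, over all histories, to $v(1)H'(1)$.
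\item
$H(t)$ is the sum of the integrals of $p_\pi$ over $t>s_1>\cdots>s_N>0$. Substituting $\varphi(s_l)$ for every $s_l$, we find
$$
\frac{H(t)}{H(1)}=\E^*\prod_{l=1}^N\varphi'(\tau_l)\,e^{-a_l(\varphi(\tau_l)-\tau_l)},
$$
and Jensen's inequality applies.
\item
By lack of memory, $X_i$ is independent of the vector formed by $Z_j-X_i$, $j\in A_i$, and $Z_j$, $j\notin A_i$. When this vector is held fixed, $W$ is an increasing function of $X_i$. Hence $\Prob(W\leq1\mid X_i=s)$ is decreasing in $s$, and it vanishes for $s>1$. The claim is now Chebyshev's inequality for an increasing and a decreasing function, under the distribution of $X_i$ given $X_i\leq1$.\qedhere
\end{enumerate}
\end{proof}

A monotone change of variables followed by Jensen's inequality, as in the second statement, is a standard step in proofs by transportation of measure (compare Talagrand~\cite{Ta96}). We will use the map that gives equality for independent components with rate $\gamma$. Fix $\gamma>0$ and $1<t<\infty$, and define $\rho$, $\varphi$ and $\beta$ by
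\begin{equation}
\label{eq:phi}
\rho=\frac{1-e^{-\gamma t}}{1-e^{-\gamma}},\qquad
1-e^{-\gamma\varphi(s)}=\rho\left(1-e^{-\gamma s}\right),\qquad
\beta=\kappa_t\psi(\gamma)-\log\rho.
\end{equation}
Then $\varphi$ maps $[0,1]$ onto $[0,t]$. The delicate point is the choice of $v$, which must be such that shared shocks can only improve the resulting bound. It is provided by the next lemma, where, for real $a$, we use the notation
$$
\av{w}{a}=\frac{\int_0^1w(s)e^{-as}\,ds}{\int_0^1e^{-as}\,ds}.
$$

\begin{lemma}
\label{lem:h}
We have $\beta>0$. Moreover, there exist $c\in\mathbb{R}$ and an increasing, continuously differentiable function $h$ on $[0,1]$, with $h(0)=0$ and $h(1)=t-1-\kappa_t$, such that
\begin{equation}
\label{eq:h}
h'=ch+\varphi'-1-\log\varphi'\qquad\mbox{and}\qquad(a-c)\av{h}{a}\leq\beta\quad\mbox{for every }a\in\mathbb{R}.
\end{equation}
\end{lemma}
\begin{proof}
Put $d(s)=\varphi(s)-s$, $u(s)=\frac{e^{\gamma s}-1}{e^\gamma-1}$ and $q=(\rho-1)(e^\gamma-1)=1-e^{-\gamma(t-1)}\in(0,1)$. From the definitions,
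\begin{equation}
\label{eq:du}
d=-\frac1\gamma\log(1-qu),\qquad\log\varphi'=\log\rho+\gamma d,\qquad u'=\gamma u+\psi(\gamma).
\end{equation}
In particular, $\varphi'$ is increasing and larger than $1$, so $\mu=\varphi'-1-\log\varphi'$ is positive and increasing. Also, $d/u$ is strictly increasing on $(0,1]$ and larger than $q/\gamma$.

The exponential distribution with rate $\gamma$ conditioned on $[0,t]$ has mean $(1-\psi(\gamma t))/\gamma$, and it is the image under $\varphi$ of the same distribution conditioned on $[0,1]$. Hence $\av{d}{\gamma}=(\psi(\gamma)-\psi(\gamma t))/\gamma$. A direct integration gives $\av{u}{\gamma}=-\psi'(\gamma)$. Therefore
$$
h_0=d-\kappa_tu
$$
satisfies $\av{h_0}{\gamma}=0$. By the properties of $d/u$, it follows that $\kappa_t>q/\gamma$, and that there is $s_0\in(0,1)$ such that $h_0$ is negative on $(0,s_0)$ and positive on $(s_0,1]$. The first fact gives $\kappa_t\psi(\gamma)>\rho-1>\log\rho$, that is, $\beta>0$. The second gives, for every real $a$,
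$$
(a-\gamma)\int_0^1h_0(s)e^{-as}\,ds=(a-\gamma)\int_0^1h_0(s)e^{-\gamma s}\left(e^{-(a-\gamma)s}-e^{-(a-\gamma)s_0}\right)ds\leq0.
$$
So the continuous function $\Xi(a)=\beta+(a-\gamma)\av{h_0}{a}$ satisfies $\Xi(a)\leq\Xi(\gamma)=\beta$. When $a\to-\infty$ we have $\av{h_0}{a}\to h_0(1)>0$, hence $\Xi(a)\to-\infty$. We may thus choose $c$ with $\Xi(c)=0$.

By (\ref{eq:du}), $h_0'=\gamma h_0+\mu-\beta$. Integrating by parts and using $h_0(0)=0$, we obtain
\begin{equation}
\label{eq:Xi}
\Xi(a)=\av{\mu+ah_0-h_0'}{a}=\av{\mu}{a}-\frac{h_0(1)e^{-a}}{\int_0^1e^{-as}\,ds}.
\end{equation}
Now define
$$
h(s)=\int_0^se^{c(s-y)}\mu(y)\,dy=\int_0^se^{cy}\mu(s-y)\,dy.
$$
Then $h(0)=0$ and $h'=ch+\mu$, and the second expression shows that $h$ is increasing. According to (\ref{eq:Xi}), the equation $\Xi(c)=0$ says that $h(1)=h_0(1)=t-1-\kappa_t$. As $h$ and $h_0$ agree at both endpoints, the same integration by parts gives $(a-c)\av{h}{a}=\av{\mu+ah-h'}{a}=\Xi(a)\leq\beta$.
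\end{proof}

For $r\geq0$, let $\mathcal{H}_r$ be the class formed by the constant function $1$ and the distribution functions of maxima of Marshall--Olkin vectors with at most $r$ coordinates.

\begin{theorem}
\label{thm:growth}
For every $H\in\mathcal{H}_r$, $\gamma>0$ and $1<t\leq\infty$,
$$
\log\frac{H(t)}{H(1)}\geq r\log\frac{1-e^{-\gamma t}}{1-e^{-\gamma}}+\kappa_t\left(\frac{H'(1)}{H(1)}-r\psi(\gamma)\right).
$$
\end{theorem}
\begin{proof}
The case $t=\infty$ follows by taking limits, so let $t$ be finite. With the notation (\ref{eq:phi}), we must prove that
$$
\Delta:=\kappa_t\frac{H'(1)}{H(1)}-\log\frac{H(t)}{H(1)}\leq r\beta.
$$
As $\beta>0$, this holds for $H=1$, and in the remaining cases we may assume that there are exactly $r$ coordinates. Take $c$ and $h$ from Lemma~\ref{lem:h}, and let $v(s)=\varphi(s)-s-h(s)$. Then $v(0)=0$, $v(1)=\kappa_t$ and, by (\ref{eq:h}), $v'-\log\varphi'=-ch$. The first two statements of Lemma~\ref{lem:identities} give
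$$
\Delta\leq\E^*\sum_{l=1}^N(a_l-c)h(\tau_l).
$$
Write $\Lambda_i=\lambda(A_i)$ for the hazard rate of $X_i$, and $x^+=\max(x,0)$. Recall that $h\geq0$, $a_l\leq\Lambda_{i_l}$, $\tau_l=X_{i_l}$, and that the $i_l$ are distinct. Using these facts, then the third statement of Lemma~\ref{lem:identities}, and finally (\ref{eq:h}) together with $\beta>0$, we conclude that
$$
\Delta\leq\sum_{i=1}^r(\Lambda_i-c)^+\,\E^*h(X_i)\leq\sum_{i=1}^r(\Lambda_i-c)^+\av{h}{\Lambda_i}\leq r\beta,
$$
as required.
\end{proof}

\section{Comparability of $k$-out-of-$n$ systems}
We now consider an arbitrary order statistic. All that we need to know about its density is that it belongs to the following class, modelled on (\ref{eq:g}).

\begin{definition}
\label{def:D}
$\mathcal{D}_{k,n}$ is the class of functions on $(0,+\infty)$ of the form
$$
f(t)=\binom{n}{m}\sum_\nu w_\nu\,x_\nu e^{-x_\nu t}H_\nu(t),
$$
where the sum is finite and nonempty, $x_\nu>0$, $H_\nu\in\mathcal{H}_{k-1}$, $w_\nu>0$ and $\sum_\nu w_\nu\leq1$.
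\end{definition}

\begin{lemma}
\label{lem:density}
If $X$ has exponential minima, then $X_{k:n}$ has a density in $\mathcal{D}_{k,n}$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:EM}, we may assume that $X$ is a Marshall--Olkin vector. Let $T=X_{k:n}$. At most $m-1$ indices satisfy $X_i>T$, and at least $m$ satisfy $X_i\geq T$. Let $D$ be the set of the former, completed to $m$ elements with the smallest indices such that $X_i=T$, and let $j$ be the shock with $Z_j=T$. We say that the outcome has type $(D,j)$. Note that $j$ belongs to $A_D=\bigcup_{i\in D}A_i$.

For any set $D$ with $m$ elements and any $j\in A_D$, define
$$
i^*=\max\{i\in D:\ j\in A_i\},\qquad R(D,j)=\{i\notin D:\ j\notin A_i\ \mbox{ or }\ i<i^*\}.
$$
We claim that the type is $(D,j)$ if and only if
\begin{equation}
\label{eq:type}
Z_j=\min_{l\in A_D}Z_l\qquad\mbox{and}\qquad X_i<Z_j\quad\mbox{for every }i\in R(D,j).
\end{equation}
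The first condition says that $X_i\geq Z_j$ for all $i\in D$, and then equality holds exactly for those $i\in D$ with $j\in A_i$. If the type is $(D,j)$, this condition holds. Moreover, each $i\notin D$ has $X_i\leq Z_j$, and equality requires $j\in A_i$ and $i>i^*$. This proves (\ref{eq:type}). Conversely, under (\ref{eq:type}), every $i\notin D$ has $X_i\leq Z_j$, either because $i\in R(D,j)$ or because $j\in A_i$, and equality implies $i>i^*$. Hence $T=Z_j$ and the type is $(D,j)$.

Under the first condition in (\ref{eq:type}), $X_i<Z_j$ means that some shock in $A_i\setminus A_D$ occurs before $Z_j$. These shocks are independent of those in $A_D$, so the density of $T$ is
$$
f(t)=\sum_{|D|=m}\ \sum_{j\in A_D}\lambda_je^{-\lambda(A_D)t}H_{D,j}(t),
$$
where
$$
H_{D,j}(t)=\Prob\Bigl(\min_{l\in A_i\setminus A_D}Z_l\leq t\ \mbox{ for every }i\in R(D,j)\Bigr).
$$
If one of the sets $A_i\setminus A_D$ involved is empty, then $H_{D,j}=0$ and we drop that term. Otherwise $H_{D,j}\in\mathcal{H}_{k-1}$, as $R(D,j)$ has at most $n-m=k-1$ elements. Finally, take $x_{D,j}=\lambda(A_D)$ and $w_{D,j}=\binom{n}{m}^{-1}\lambda_j/\lambda(A_D)$. Before any term is dropped, these weights add up to $1$.
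\end{proof}

The next result uses Theorem~\ref{thm:growth} twice: with $t=\infty$ to control the size of each term, and with finite $t$ to control its later growth.

\begin{proposition}
\label{prop:nopeak}
Let $f\in\mathcal{D}_{k,n}$, $\gamma>0$ and $L=f/g_\gamma$. If $L(t_0)\geq1$ and $L'(t_0)\geq0$ for some $t_0>0$, then $L(t)\geq L(t_0)$ for every $t>t_0$. Consequently, $f-g_\gamma$ does not take the signs ``$-,+,-$'' at any three points $t_1<t_2<t_3$.
\end{proposition}
\begin{proof}
The class $\mathcal{D}_{k,n}$ is preserved when $f(t)$ is replaced by $t_0f(t_0t)$, and this operation turns $g_\gamma$ into $g_{\gamma t_0}$. So we may assume that $t_0=1$. Fix $1<t<\infty$ and define
$$
C=1+\kappa_\infty-\frac1{m\gamma},\qquad A=\frac{t-1-\kappa_t}{C},\qquad B=\kappa_t+A\kappa_\infty.
$$
These constants are positive, by Lemma~\ref{lem:kappa}. Hence the first claim follows once we prove that
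\begin{equation}
\label{eq:key}
\log\frac{L(t)}{L(1)}\geq A\log L(1)+B\,\frac{L'(1)}{L(1)}.
\end{equation}

Consider first a single term with weight $1$, that is,
\begin{equation}
\label{eq:single}
L(s)=\frac{x}{m\gamma}\,e^{-(x-m\gamma)s}\,\frac{H(s)}{(1-e^{-\gamma s})^{k-1}},\qquad x>0,\quad H\in\mathcal{H}_{k-1}.
\end{equation}
Put $\xi=x-m\gamma$ and $\zeta=H'(1)/H(1)-(k-1)\psi(\gamma)$, so that $L'(1)/L(1)=\zeta-\xi$. Theorem~\ref{thm:growth} with $t=\infty$, together with $\log\frac{x}{m\gamma}\leq\frac{\xi}{m\gamma}$, gives $\log L(1)\leq\frac{\xi}{m\gamma}-\xi-\kappa_\infty\zeta$. This may be rewritten as
\begin{equation}
\label{eq:level}
-C\xi\geq\log L(1)+\kappa_\infty\frac{L'(1)}{L(1)}.
\end{equation}
Theorem~\ref{thm:growth} with our finite $t$ gives
$$
\log\frac{L(t)}{L(1)}\geq-(t-1)\xi+\kappa_t\zeta=-AC\xi+\kappa_t\frac{L'(1)}{L(1)}.
$$
Inserting (\ref{eq:level}), we obtain (\ref{eq:key}).

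In general, $L=\sum_\nu w_\nu L_\nu$, with each $L_\nu$ of the form (\ref{eq:single}). The numbers $p_\nu=w_\nu L_\nu(1)/L(1)$ add up to $1$, and
$$
\frac{L'(1)}{L(1)}=\sum_\nu p_\nu\frac{L_\nu'(1)}{L_\nu(1)},\qquad
\log\frac{L(t)}{L(1)}=\log\sum_\nu p_\nu\frac{L_\nu(t)}{L_\nu(1)}\geq\sum_\nu p_\nu\log\frac{L_\nu(t)}{L_\nu(1)}.
$$
Using Jensen's inequality once more, and the bound on the total weight,
$$
\sum_\nu p_\nu\log L_\nu(1)\geq-\log\sum_\nu\frac{p_\nu}{L_\nu(1)}=\log\frac{L(1)}{\sum_\nu w_\nu}\geq\log L(1).
$$
As $A$ and $B$ do not depend on $\nu$, averaging the inequalities (\ref{eq:key}) for the $L_\nu$ proves (\ref{eq:key}) for $L$.

For the second claim, suppose that $L(t_1)<1$, $L(t_2)>1$ and $L(t_3)<1$. The maximum of $L$ over $[t_1,t_3]$ is attained at an interior point $t_0$, where $L(t_0)>1$ and $L'(t_0)=0$. Then $L(t_3)\geq L(t_0)>1$, a contradiction.
\end{proof}

We are now ready for the main result.

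\begin{theorem}
\label{thm:main}
Let $(X_1,\ldots,X_n)$ have exponential minima, and let $Y_1,\ldots,Y_n$ be independent exponential variables with a common hazard rate. Let $1\leq k\leq n$, and let $f$ be the density of $X_{k:n}$.
\begin{enumerate}
\item
For every $\gamma>0$, the function $f-g_\gamma$ has at most two sign changes, and two changes can only be in the order ``$+,-,+$''.
\item
$Y_{k:n}\les X_{k:n}$.
\item
If $k\geq2$, then $X_{k:n}$ has distribution function $G_\gamma$ if and only if $\theta(S)=\gamma|S|$ for every nonempty $S$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $F$ be the distribution function of $X_{k:n}$.
\begin{enumerate}
\item
Any other sign pattern contains ``$-,+,-$'', which is excluded by Lemma~\ref{lem:density} and Proposition~\ref{prop:nopeak}.
\item
Suppose that $F(s)<G_\gamma(s)$ and $F(t)>G_\gamma(t)$ for some $s<t$. As $F-G_\gamma$ vanishes at $0$ and at $+\infty$, its derivative is negative somewhere in $(0,s)$, positive somewhere in $(s,t)$, and negative somewhere in $(t,+\infty)$. This is impossible, and Lemma~\ref{lem:cross} applies.
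\item
The condition is sufficient, as the rates $\theta(S)$ determine $F$. For the converse, we may assume that $X$ is a Marshall--Olkin vector. If some shock belongs to two of the sets $A_i$, then there is a set of at most $k-1$ shocks that destroys $k$ components. Hence $F(t)/t^{k-1}$ is bounded away from zero as $t\to0$, whereas $G_\gamma(t)=O(t^k)$. So $F=G_\gamma$ forces the components to be independent. In that case $\bF(t)\sim Me^{-xt}$ as $t\to+\infty$, where $x$ is the least value of $\theta(D)$ over the sets with $m$ elements, and $M$ is the number of sets attaining it. As $\bG_\gamma(t)\sim\binom{n}{m}e^{-m\gamma t}$, any $m$ of the hazard rates add up to $m\gamma$. Since $m<n$, they are all equal to $\gamma$.\qedhere
\end{enumerate}
\end{proof}

\begin{remark}
For independent components, the second statement is Theorem~2 in Yu~\cite{Yu16}, which we have not used. For dependent components, exponential marginals alone are not enough. Indeed, take $X_1=-\log U$ and $X_2=-\log(1-U)$, with $U$ uniform on $(0,1)$. Then $X_{2:2}$ has tail $\min(1,2e^{-t})$, so, for $\gamma<1$, the difference $F-G_\gamma$ is negative near the origin and positive near $+\infty$.
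\end{remark}

\section{Non-comparability with respect to the convex transform order}
For a parallel system with independent components, the comparison in Theorem~\ref{thm:main} holds in the convex transform order (Theorem~3.1 in Kochar and Xu~\cite{KX09}). We now show that this stronger relation does not extend to dependent components, by describing completely the exchangeable case. The tool is the following form of the asymptote criterion of Arab et al.~\cite{AHO19b}.

\begin{lemma}
\label{lem:AHO}
Let $\chi$ be convex or concave on $[0,+\infty)$, with $\chi(0)=0$ and $\chi(t)-t\to0$ as $t\to+\infty$. Then $\chi(t)=t$ for every $t\geq0$.
\end{lemma}
\begin{proof}
The function $\chi(t)-t$ is convex or concave and has a finite limit, so it is monotone. It vanishes at $0$ and at $+\infty$.
\end{proof}

\begin{theorem}
\label{thm:non}
Let $X$ have exponential minima, with $\theta(S)=\theta_{|S|}$ depending only on the size of $S$, as happens when $X$ is exchangeable. Let $2\leq k\leq n$.
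\begin{enumerate}
\item
If $\theta_j=j\theta_1$ for every $j$, then $X_{k:n}$ and $Y_{k:n}$ have the same distribution, up to scale.
\item
If $\theta_{m+1}=\theta_m$, then $X_{k:n}$ is exponential, and $Y_{k:n}\lec X_{k:n}$.
\item
In all other cases, $X_{k:n}$ and $Y_{k:n}$ are not comparable in the convex transform order.
\end{enumerate}
\end{theorem}
\begin{proof}
The first case is contained in Theorem~\ref{thm:main}. In the second, for $|D|=m$ and $i\notin D$, the probability that all components in $D$ work at time $t$ while component $i$ does not is $e^{-\theta_mt}-e^{-\theta_{m+1}t}=0$. Hence $X_{k:n}$ is distributed as $X_{1:n}$, which is exponential. The density (\ref{eq:g}) is log-concave, so $Y_{k:n}$ has increasing failure rate, which means that it is smaller than an exponential variable in the convex transform order.

In the third case $\theta_{m+1}>\theta_m$. The event $X_{k:n}>t$ is the union of the events $\min_{i\in D}X_i>t$, $|D|=m$, and any two of these intersect with probability at most $e^{-\theta_{m+1}t}$. Choosing $\gamma=\theta_m/m$, the tail $\bF$ of $X_{k:n}$ therefore satisfies
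$$
\bF(t)\sim\binom{n}{m}e^{-\theta_mt}\sim\bG_\gamma(t),\qquad t\to+\infty.
$$
Let $\chi(t)=\bF^{-1}(\bG_\gamma(t))$. Taking logarithms in $\bF(\chi(t))=\bG_\gamma(t)$ shows that $\chi(t)-t\to0$. If the two variables were comparable, $\chi$ would be convex or concave, so $F=G_\gamma$ by Lemma~\ref{lem:AHO}. By the last statement of Theorem~\ref{thm:main}, we would then be in the first case.
\end{proof}

\begin{example}
Standard exponential marginals with a Gumbel survival copula of parameter $1<\delta<\infty$ give $\theta_j=j^{1/\delta}$. Individual shocks with rate $a>0$, together with one shock with rate $b>0$ common to all components, give $\theta_j=ja+b$. In both models, for all $2\leq k\leq n$ and however weak the dependence, $Y_{k:n}\les X_{k:n}$ holds while the two variables are not comparable in the convex transform order.
\end{example}

\section{Applications}
For a Marshall--Olkin vector, $X_{k:n}$ is the lifetime of a monotone system whose components are the independent shocks. The closure theorem of Birnbaum et al.~\cite{BEM66} states that such a lifetime has increasing failure rate average, that is, it is smaller than an exponential variable in the star transform order. So, by Lemma~\ref{lem:EM} and Theorem~\ref{thm:main}, every vector with exponential minima satisfies
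\begin{equation}
\label{eq:sandwich}
Y_{k:n}\les X_{k:n}\les Y_1.
\end{equation}
The lower bound is attained by independent identically distributed components, and the upper bound when $X_1=\cdots=X_n$. This leads to best possible bounds that require no knowledge of the rates or of the dependence.

\begin{corollary}
\label{cor:bounds}
Let $X$ have exponential minima, and let $F$ be the distribution function of $T=X_{k:n}$.
\begin{enumerate}
\item
Given $t_0>0$, choose $\gamma$ such that $G_\gamma(t_0)=F(t_0)$. Then $\bG_\gamma(t)\leq\bF(t)\leq\bF(t_0)^{t/t_0}$ for $t\geq t_0$, and both inequalities are reversed for $t\leq t_0$.
\item
For $0<p<q$, the ratio $(\E T^q)^{1/q}/(\E T^p)^{1/p}$ is at least the corresponding ratio for $Y_{k:n}$. In particular,
$$
\frac{\sqrt{\mathrm{Var}\,T}}{\E T}\geq\frac{\bigl(\sum_{j=m}^nj^{-2}\bigr)^{1/2}}{\sum_{j=m}^nj^{-1}}.
$$
\end{enumerate}
\end{corollary}
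\begin{proof}
By (\ref{eq:sandwich}), $G_1^{-1}(F(t))/t$ is decreasing and $-\log\bF(t)/t$ is increasing, which gives the first statement. For the second, choose $\gamma$ such that $\E Y_{k:n}^p=\E T^p$. By Lemma~\ref{lem:cross}, there is $t_1>0$ such that $\bF-\bG_\gamma$ is nonpositive before $t_1$ and nonnegative after it. Hence
$$
\E T^q-\E Y_{k:n}^q=q\int_0^\infty\bigl(t^{q-p}-t_1^{q-p}\bigr)t^{p-1}\bigl(\bF(t)-\bG_\gamma(t)\bigr)\,dt\geq0.
$$
The explicit bound is the case $p=1$, $q=2$, as $Y_{k:n}$ is a sum of independent exponential variables with rates $m\gamma,\ldots,n\gamma$.
\end{proof}

We turn to arbitrary structures. Recall that a coherent system works if and only if all the components in at least one of its minimal path sets work.

\begin{corollary}
\label{cor:coherent}
Let $T$ be the lifetime of a coherent system with at most $n$ minimal path sets and any number of components. Assume the component lifetimes are independent and exponential or, more generally, have exponential minima. Then $Y_{n:n}\les T\les Y_1$. Moreover, the first statement of Theorem~\ref{thm:main} and Corollary~\ref{cor:bounds} hold for $T$, with $k=n$.
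\end{corollary}
\begin{proof}
List the minimal path sets as $P_1,\ldots,P_n$, with repetitions if needed, and let $X_i$ be the least lifetime of a component in $P_i$. Then $(X_1,\ldots,X_n)$ has exponential minima and $T=X_{n:n}$.
\end{proof}

\begin{example}
The bridge structure has five components and four minimal path sets. With exponential components, its lifetime has coefficient of variation at least $\sqrt{205}/25\approx0.573$, whatever the hazard rates, and even in the presence of common shocks of Marshall--Olkin type.
\end{example}

The class $\mathcal{D}_{k,n}$ is closed under finite mixtures, which allows us to treat spacings. For independent components, the star transform ordering of spacings is Corollary~1 in Yu~\cite{Yu16}. With common shocks a spacing may vanish with positive probability, so we state the result in terms of sign changes.

\begin{proposition}
Let $X$ be a Marshall--Olkin vector and $1\leq l<k\leq n$. For every common rate of $Y_1,\ldots,Y_n$, the function
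$$
\Prob(X_{k:n}-X_{l:n}\leq t)-\Prob(Y_{k:n}-Y_{l:n}\leq t)
$$
has at most one sign change, which can only be in the order ``$+,-$''.
\end{proposition}
\begin{proof}
Let $S=\{i:X_i>X_{l:n}\}$, so $|S|\leq n-l$. By the lack of memory of the shocks, given $S$, the residual lifetimes at time $X_{l:n}$ of the components in $S$ form a Marshall--Olkin vector. The spacing is zero if $|S|<m$, and is the $m$-th largest residual lifetime otherwise. In the latter case, Lemma~\ref{lem:density} shows that its conditional density is in $\mathcal{D}_{|S|-m+1,|S|}$, and this class is contained in $\mathcal{D}_{k-l,n-l}$. Hence, unless the spacing is almost surely zero, in which case there is nothing to prove, its distribution on $(0,+\infty)$ has a density in $\mathcal{D}_{k-l,n-l}$. On the other hand, $Y_{k:n}-Y_{l:n}$ is distributed as $Y_{k-l:n-l}$. We conclude from Proposition~\ref{prop:nopeak}, arguing as for the second statement of Theorem~\ref{thm:main}. That argument only needs the difference of the distribution functions to be nonnegative at the origin and null at $+\infty$.
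\end{proof}

Finally, we allow shocks that are not exponential. The reference system is then built from the variables $Y_i^{1/\alpha}$, which are independent and Weibull distributed with shape parameter $\alpha$.

\begin{proposition}
\label{prop:weibull}
Let $\alpha>0$, and let $Z_j$, $j\in V$, be finitely many independent lifetimes with positive continuous densities on $(0,+\infty)$. Assume their cumulative hazards $R_j=-\log\bF_{Z_j}$ are such that each $R_j(t)/t^\alpha$ is decreasing. Let $X_i=\min_{j\in A_i}Z_j$, for nonempty sets $A_1,\ldots,A_n\subset V$. Then $Y_{k:n}^{1/\alpha}\les X_{k:n}$ for every $k$.
\end{proposition}
\begin{proof}
Let $\Phi(\lambda)$ be the probability that at least $k$ components have failed by time $1$ when the shocks are exponential with rates $\lambda=(\lambda_j)_{j\in V}$, and put $\Psi=G_1^{-1}\circ\Phi$. The function $\Psi$ is increasing in each coordinate, and Theorem~\ref{thm:main} says that $\Psi(b\lambda)\leq b\Psi(\lambda)$ for $b\geq1$. For the given shocks, the distribution function of $X_{k:n}$ is $F(t)=\Phi(R(t))$, where $R=(R_j)_{j\in V}$. For $b\geq1$ we have $R(bt)\leq b^\alpha R(t)$ coordinatewise, so $\Psi(R(bt))\leq b^\alpha\Psi(R(t))$. Thus $\bigl(G_1^{-1}(F(t))\bigr)^{1/\alpha}/t$ is decreasing, as required.
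\end{proof}

\begin{example}
Proposition~\ref{prop:weibull} applies to Weibull lifetimes with shape parameters at most $\alpha$ and arbitrary scales. It also applies to Gamma lifetimes with shape parameter $a$ whenever $\alpha\geq\max(a,1)$. Indeed, for $a\leq1$ the failure rate is decreasing, while for $a\geq1$ and unit scale the failure rate divided by $t^{a-1}$ equals $1/\int_0^\infty(t+y)^{a-1}e^{-y}\,dy$, which is decreasing. Taking for the $A_i$ the minimal path sets, we find that a coherent system with $n$ minimal paths and independent components of these types cannot age faster, in the star transform order, than $n$ independent identical Weibull components with shape parameter $\alpha$ in parallel.
\end{example}

\end{document}
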